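\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=3cm]{geometry}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\uarg}{\,\cdot\,}
\newcommand{\X}{\mathsf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cloud}{\mathcal{C}}
\newcommand{\iact}{\mathrm{IACT}}
\newcommand{\tp}{\mathrm{T}}
\newcommand{\cpi}{\boldsymbol{\pi}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Conditional particle filters with non-amenable initial distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

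\begin{document}

\begin{abstract}
A conditional particle filter can be used with an improper initial
distribution, if its first particles are drawn with a transition that is
reversible for that distribution. We ask whether a good transition and many
particles make this method as good as independent sampling, in models with
bounded positive potentials. When the initial distribution is the invariant
measure of a group acting transitively with compact stabilisers, we show that
equivariant transitions can remove all autocorrelation if and only if the
group is amenable. This fails for Jeffreys' prior on $p\times p$ covariance
matrices with $p\ge2$. There we find the exact infimum of the lag-one
autocovariance of every square-integrable function, over all equivariant
transitions and all numbers of particles $N$. In a stochastic volatility model
observed only at its last step, the autocorrelation time is then exponential
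in the time horizon, however large $N$ is. Transitions which break the
symmetry overcome this barrier, but slowly, unless they are fitted to the
data. Their minimax lag-one autocovariance over triangular transformations of
the data is typically of order $(\log N)^{-2}$, under fourth moment
conditions. We find the sharp constant when $p=2$, and for a class of
functions when $p>2$.
\end{abstract}

\maketitle

\section{Introduction}

The first state of a hidden Markov model (HMM) is often given an improper
prior, chosen so that the inference does not depend on the units of
measurement. For a level or a log-volatility, this is the Lebesgue measure.
For a covariance matrix, it is Jeffreys' prior.

The conditional particle filter (CPF) \cite{adh} and its backward sampling
variant \cite{whiteley} need a proper initial distribution. With such a
distribution and bounded potentials, their autocorrelations are $O(1/N)$ in
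the number of particles $N$ \cite{alv,chopin-singh}. Karppinen and Vihola
\cite{kv} extended the CPF to an improper initial measure $M_1$. Their
`auxiliary initialisation' CPF (AI-CPF), a pseudo-observation scheme in the
sense of \cite{fm}, accepts any $M_1$-reversible transition $Q$. They proved
consistency of adaptive versions on compact domains, and tuned $Q$ empirically
for uniform and Gaussian $M_1$. Their work leaves open how efficient the
method can be made by the choice of $Q$ and $N$.

Some limitations are known for models with a single time step, where the
AI-CPF is a multiproposal method \cite{tjelmeland}. Pozza and Zanella
\cite{pz} bound the spectral gap by the number of proposals times that of a
Metropolis--Hastings chain. For Gaussian proposals and well-conditioned
log-concave targets on $\R^d$, they also bound it by a multiple of
$(\log N+\log d)^2/d$. These bounds leave room for perfect mixing as
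$N\to\infty$. Glatt-Holtz et al.\ \cite{madprops} identify the limit
$N\to\infty$ for a fixed $Q$, and show that an error remains. One might expect
this error to vanish when $Q$ is made more and more diffuse.

We show that the answer depends on the symmetry group of $M_1$. For Jeffreys'
prior, no transition which shares the symmetry of the prior makes the error
vanish, even with unlimited particles, and we determine exactly how much of it
remains. Other transitions remove it, but only at the minimax rate
$(\log N)^{-2}$. We are not aware of earlier lower bounds of either kind for
the CPF or for multiproposal methods.

The contrast between the general linear group and its amenable triangular
subgroup is classical in decision theory \cite{james-stein,bondar-milnes}, and
underlies the incoherence of Jeffreys' prior \cite{eaton-freedman}. Those
results concern the quality of the inference. Here the posterior is given, and
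the question is how well it can be sampled. We also use Furstenberg's boundary
for random walks on matrices \cite{furstenberg}, and the least Fisher
information of a distribution on an interval \cite{bickel}.

Section \ref{sec:model} fixes the setting, and Section \ref{sec:limits} states
the general results. Section \ref{sec:examples} applies them to a multivariate
stochastic volatility model, and Section \ref{sec:discussion} discusses their
scope. The proofs are in the appendices.

\section{The model and measures of efficiency}
\label{sec:model}

We consider a Feynman--Kac model on a Polish space $\X$, with a
$\sigma$-finite initial measure $M_1$, Markov transitions $M_{2:T}$ and
potentials $G_{1:T}$:
\[
  \pi(\ud x_{1:T}) = \frac1Z M_1(\ud x_1)G_1(x_1)
  \prod_{k=2}^T M_k(x_{k-1},\ud x_k)G_k(x_k).
\]
The following is in force throughout.

\begin{assumption}[Regularity]
\label{a:model}
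The potentials are bounded and strictly positive, and $Z<\infty$.
\end{assumption}

The first marginal is then $\pi_1=\ell M_1/Z$, where the likelihood $\ell$
satisfies $0<\ell\le\bar G:=\prod_k\|G_k\|_\infty$. A transition $Q$ is
$M_1$-reversible if the measure $M_1(\ud x)Q(x,\ud y)$ is symmetric. Algorithm
\ref{alg:ai} recalls the method of \cite{kv}, with $N\ge2$. All of our results
hold with ancestor tracing, and also with backward sampling when $M_{2:T}$
have densities.

\begin{algorithm}
\caption{$\text{AI-CPF}(X_{1:T};Q,N)$}
\label{alg:ai}
\begin{algorithmic}[1]
\State Draw the pseudo-state $X_0\sim Q(X_1,\uarg)$.
\State Put $X_1^{(1)}=X_1$, and draw $X_1^{(2:N)}$ independently from
  $Q(X_0,\uarg)$.
\State From these particles, run a CPF with reference $X_{1:T}$ and
  multinomial resampling.
\State \textbf{output} a path $X'_{1:T}$, picked by ancestor tracing or
  backward sampling.
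\end{algorithmic}
\end{algorithm}

Let $X=X_{1:T}\sim\pi$. For $f\in L^2(\pi)$, the lag-one autocovariance and
autocorrelation are
\[
  \gamma(f;Q,N)=\cov\big(f(X),f(X')\big),\qquad
  \rho(f;Q,N)=\gamma(f;Q,N)/\var_\pi(f).
\]
The chain is reversible (Lemma \ref{lem:cpf}). Jensen's inequality for the
spectral measure therefore bounds the integrated autocorrelation time from
below:
\begin{equation}
  \label{eq:iact}
  \iact(f;Q,N)\ge\frac{1+\rho(f;Q,N)}{1-\rho(f;Q,N)}.
\end{equation}
We measure how much an auxiliary variable $Y$ reveals about $f(X)$ by
\[
  V(f\mid Y)=\var\big(\E[f(X)\mid Y]\big).
\]
This is the lag-one autocovariance of the exact Gibbs sampler which alternates
between $X$ and $Y$ \cite{lwk}.

\section{Limits of diffuse initialisation}
\label{sec:limits}

\subsection{Equivariant initialisation}

Let $\Gamma$ be a locally compact second countable group with a compact
subgroup $\Gamma_0$, and let $M_1$ be the invariant measure on
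$\X=\Gamma/\Gamma_0$. We call $Q$ \emph{equivariant} if $Q(gx,gA)=Q(x,A)$ for
all $g\in\Gamma$. For $\X=\Gamma=\R^d$, these are the random walks, such as
those used for fully diffuse initialisation in \cite{kv}. The increment
distribution of an equivariant $Q$ may be tuned to the data in any way.

The group $\Gamma$ is \emph{amenable} if and only if it carries absolutely
continuous probabilities $\mu_j$ such that
$\|g\mu_j-\mu_j\|_{\mathrm{tv}}\to0$ for every $g\in\Gamma$; see
\cite{bondar-milnes}. Here $\|\mu-\nu\|_{\mathrm{tv}}=\sup_A|\mu(A)-\nu(A)|$.

\begin{theorem}
\label{thm:amenable}
Fix any model on $\Gamma/\Gamma_0$ which satisfies Assumption \ref{a:model}.
The following are equivalent:
\begin{enumerate}[(i)]
\item There are equivariant $M_1$-reversible $Q_j$ and integers $N_j$ such
  that $\gamma(f;Q_j,N_j)\to0$ for all $f\in L^2(\pi)$.
\item The group $\Gamma$ is amenable.
\end{enumerate}
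\end{theorem}

All of our upper bounds use the transition $Q_\zeta$ of Algorithm
\ref{alg:q}, which is equivariant and $M_1$-reversible (Lemma \ref{lem:q}).
Its parameter is the law of a compactly supported random element $\zeta$ of
$\Gamma$. The modular function $\Delta$ is defined by $m(Ag)=\Delta(g)m(A)$,
where $m$ is the left Haar measure.

\begin{algorithm}
\caption{A draw from $Q_\zeta(x,\uarg)$}
\label{alg:q}
\begin{algorithmic}[1]
\State Draw $H$ uniformly from the coset $x\subset\Gamma$.
\State Draw $\zeta$, and set $Y=H\zeta^{-1}$.
\State Draw $\zeta'$ from the law of $\zeta$, reweighted in proportion to
  $\Delta$.
\State \textbf{output} the coset $Y\zeta'\Gamma_0$.
\end{algorithmic}
\end{algorithm}

\subsection{The best equivariant transition for Jeffreys' prior}

In the rest of the main text, $\X$ is the set of positive definite $p\times p$
matrices, $p\ge2$, and
\[
  M_1(\ud x)\propto\det(x)^{-(p+1)/2}\,\ud x .
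\]
This measure is invariant under $\Gamma=\mathrm{GL}_p(\R)$, acting by
$g\cdot x=gxg^\tp$, and $\Gamma_0$ is the orthogonal group.

Let $S$ be the group of lower triangular matrices with positive diagonal.
Every invertible $h$ factorises uniquely as $h=K(h)t$, with $K(h)$ orthogonal
and $t\in S$. We define the pseudo-observation
\[
  K=K(X_1^{1/2}O),
\]
where $O$ is an independent, uniformly distributed orthogonal matrix.
Equivalently, $K$ is found by orthonormalising $p$ independent $N(0,X_1)$
vectors, from the last to the first. We also need the following function,
which takes values in the complex unit disc:
\[
  z(x)=\frac{x_{11}-x_{22}+2\mathrm{i}x_{12}}
  {x_{11}+x_{22}+2(x_{11}x_{22}-x_{12}^2)^{1/2}} .
\]
A function on $\X$ is regarded as a function of the path through its first
state.

\begin{theorem}
\label{thm:floor}
Suppose that $M_1$ is Jeffreys' prior and Assumption \ref{a:model} holds.
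Then, for every $f\in L^2(\pi)$,
\[
  \inf_{Q,N}\gamma(f;Q,N)=V(f\mid K),
\]
where $Q$ ranges over the $\mathrm{GL}_p$-equivariant $M_1$-reversible
transitions. One sequence $(Q_j,N_j)$ approaches the infimum for all $f$.
Moreover, for all such $Q$ and all $N$:
\begin{enumerate}[(i)]
\item $\rho(\re z;Q,N)\ge\var_\pi(\re z)>0$.
\item If $\pi_1$ is orthogonally invariant, then
  $\rho(\re z;Q,N)\ge\pi_1(|z|^2)$.
\end{enumerate}
\end{theorem}

In other words, an equivariant pseudo-state reveals at least as much as $K$,
no matter how far it is moved from $X_1$.

\subsection{General transitions}

The group $S$ is amenable, and the Cholesky factorisation $x=tt^\tp$
identifies it with $\X$. By Theorem \ref{thm:amenable}, transitions which are
equivariant only under $S$ can therefore remove the autocorrelation. We next
ask how many particles this takes, allowing any reversible $Q$.

For $s\in S$, let the \emph{shifted model} have the same $M_1$, potentials
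$G_k^s(s\cdot x)=G_k(x)$ and transitions $M_k^s(s\cdot x,s\cdot A)=M_k(x,A)$.
Its smoothing distribution $\pi^s$ is the law of $s\cdot X$. In the model of
Section \ref{sec:examples}, shifting replaces each observation $y$ by $sy$.
We mark quantities of the shifted model by a superscript, put
$f^s(s\cdot x)=f(x)$, and define
\[
  \gamma_N^*(f)=\inf_Q\,\sup_{s\in S}\gamma^s(f^s;Q,N).
\]
The infimum is over all $M_1$-reversible $Q$. The transition may thus depend
on the model, $f$ and $N$, but not on $s$.

Write $t\in S$ as $t=ue^a$, where $u$ is unit lower triangular and
$e^a=\mathrm{diag}(e^{a_1},\dots,e^{a_p})$. Then $a(x)\in\R^p$ lists the
logarithms of the successive conditional standard deviations of $N(0,x)$. Let
\[
  \beta(a)=\sum_{i>j}(a_i-a_j),\qquad\beta(x)=\beta\big(a(x)\big),
\]
and let $\cpi=3.14\ldots$ stand for the number.

\begin{theorem}
\label{thm:minimax}
Suppose that $M_1$ is Jeffreys' prior, Assumption \ref{a:model} holds, and
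$\E\|\log X_1\|^4<\infty$. Let $f\in L^4(\pi)$ and $b=\cov_\pi(f,a)\in\R^p$.
\begin{enumerate}[(i)]
\item For every $M_1$-reversible $Q$ and every $N$,
  \[
    \sup_{s\in S}\iact^s(\beta;Q,N)\ge
    1+\frac{8\var_\pi(\beta)}{(\log N+2)^2}.
  \]
\item We have $\gamma_N^*(f)=O\big((\log N)^{-2}\big)$, and
  \[
    \liminf_{N\to\infty}\,(\log N)^2\gamma_N^*(f)\ge
    4\cpi^2\cov_\pi(f,\beta)^2 .
  \]
\item If the sequence $b_1,\dots,b_p$ is monotone, as it always is when $p=2$,
  then
  \[
    \lim_{N\to\infty}(\log N)^2\gamma_N^*(f)=4\cpi^2\cov_\pi(f,\beta)^2 .
  \]
\end{enumerate}
\end{theorem}

The lower bound holds because the initial particles reveal $\beta(X_1)$, up to
an error essentially confined to $[0,\log N]$. The upper bound comes from
Algorithm \ref{alg:q} with $\Gamma=S$.

It is noted in \cite{kv} that the prior may be moved into the first potential.
This permits, for instance, a Gaussian random walk on the matrix logarithm.
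The next result shows that such a change does not improve the worst-case rate.

\begin{proposition}
\label{prop:reweight}
Suppose that $M_1$ is Jeffreys' prior and Assumption \ref{a:model} holds. Let
$w:\X\to(0,\infty)$ be measurable and let $Q$ be $wM_1$-reversible. Run the
AI-CPF for $\pi^s$ with the initial measure $wM_1$ and first potential
$G_1^s/w$. Then
\[
  \sup_{s\in S}\,\sup_f\rho^s(f;Q,N)\ge\frac{c}{(\log N)^2},
\]
where $c>0$ depends only on $\pi_1$.
\end{proposition}

\section{Examples}
\label{sec:examples}

We consider the following stochastic volatility model, with Jeffreys' prior
for $X_1$:
\begin{equation}
  \label{eq:sv}
  X_{k+1}=X_k^{1/2}\exp(\sigma E_k)X_k^{1/2},\qquad
  y_{k,1},\dots,y_{k,n}\sim N(0,X_k)\ \text{independently}.
\end{equation}
Here $\sigma>0$, and the $E_k$ are the symmetric parts of independent matrices
with independent standard normal entries. For $p=n=1$, this is the stochastic
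volatility model of \cite{kv} with fully diffuse initialisation, up to
parametrisation.

The transition $M$ in \eqref{eq:sv} is equivariant. It is also
$M_1$-reversible, because $\mathrm{GL}_p$ is unimodular and $E_k$ has the same
law as $-E_k$. We assume that the vectors observed at any one time span
$\R^p$. The corresponding potential is then bounded, and proportional to an
inverse Wishart density with respect to $M_1$. When all times are observed,
$\ell$ is at most a multiple of $G_1$, so Theorems \ref{thm:floor} and
\ref{thm:minimax} apply for every $T$.

\subsection{A delayed observation}

Suppose that only time $T$ is observed, so that $G_k\equiv1$ for $k<T$. By
equivariance, we may assume that $\sum_i y_{T,i}y_{T,i}^\tp=I$.

\begin{proposition}
\label{prop:exp}
In this model, for every $p\ge2$ and $\sigma>0$ there is $\lambda\in(0,1)$
such that
\[
  \iact(\re z;Q,N)\ge2\lambda^{-(T-1)}-1
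\]
for all $T$, all $N$ and all $\mathrm{GL}_p$-equivariant $M_1$-reversible $Q$.
\end{proposition}

For $p=1$ the group is abelian, so the autocorrelations in the same model can
be made arbitrarily small for each $T$, by Theorem \ref{thm:amenable}.

\subsection{A single time step}

If $T=1$ and the data are normalised as above, then $X_1^{-1}$ is a standard
Wishart matrix. By Bartlett's decomposition, the $a_i$ are independent with
$e^{-2a_i}\sim\chi^2_{n-p+i}$. Take $f=a_1=\frac12\log x_{11}$, the
log-volatility of the first series, which a shift changes only by a constant.
Then $b=(\var_\pi(a_1),0,\dots,0)$ is monotone. By Theorem
\ref{thm:minimax}(iii), the minimax lag-one autocorrelation of the
log-volatility is
\[
  \big(4\cpi^2+o(1)\big)\frac{(p-1)^2\var_\pi(a_1)}{(\log N)^2}
\]
for every $p\ge2$. Asymptotically, dividing it by four requires squaring the
number of particles.

\section{Discussion}
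\label{sec:discussion}

The AI-CPF is valid for any initial measure with a reversible transition, but
its attainable efficiency depends on the geometry of that measure. For
Jeffreys' prior, no tuning of an equivariant random walk passes the bound of
Theorem \ref{thm:floor}. Any transition chosen without locating the posterior
is subject to the logarithmic bounds. A transition which both breaks the
symmetry and is fitted to the data escapes our results. For matrix-valued
states, this is a reason to let the adaptation use the estimated location of
the first state.

Our lower bounds carry over to autocorrelation times by \eqref{eq:iact}. The
matching upper bounds concern the lag-one autocovariance of fixed functions,
and do not establish a spectral gap. We have also not determined the constant
in Theorem \ref{thm:minimax} when $p\ge3$ and $b$ is not monotone.

\appendix

\section{Proof of Theorem \ref{thm:amenable}}

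For $f$ with $\pi(f)=0$, we have
\begin{equation}
  \label{eq:var}
  V(f\mid Y)=\sup_g\E\big[2f(X)g(Y)-g(Y)^2\big].
\end{equation}
We use two properties of $V$ repeatedly.
\begin{enumerate}[(V1)]
\item If $\tilde Y$ is conditionally independent of $X$ given $Y$, then
  $V(f\mid\tilde Y)\le V(f\mid Y)$, by Jensen's inequality.
\item If the laws of $(X,Y)$ and $(X,\tilde Y)$ are within total variation
  distance $\epsilon$, then
  $|V(f\mid Y)-V(f\mid\tilde Y)|\le16\epsilon\|f\|_\infty^2$. To see this,
  centre $f$ and restrict \eqref{eq:var} to $|g|\le2\|f\|_\infty$.
\end{enumerate}

Let $\cloud$ be the unordered multiset of initial particles $X_1^{(1:N)}$.
The first lemma collects consequences of known results
\cite{adh,alv,chopin-singh}.

\begin{lemma}
\label{lem:cpf}
The AI-CPF is reversible, and $f\mapsto\gamma(f;Q,N)^{1/2}$ is a seminorm
dominated by the norm of $L^2(\pi)$. Furthermore:
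\begin{enumerate}[(i)]
\item $\gamma(f;Q,N)\ge V(f\mid X_0,\cloud)$, even if the potentials are
  unbounded.
\item For bounded $f$ and measurable $B\subset\X$,
  \[
    \gamma(f;Q,N)\le V(f\mid X_0)+\|f\|_\infty^2
    \Big(\Pr(X_0\notin B)+\frac{3T\bar G\,M_1(B)}{NZ}\Big).
  \]
\end{enumerate}
\end{lemma}

\begin{proof}
By reversibility of $Q$, the law of $X_0$ is $Z_yM_1(\ud y)/Z$, where
$Z_y=\int Q(y,\ud x)\ell(x)$. Given $X_0=y$, the algorithm is a stationary CPF
for the model with the proper initial distribution $Q(y,\uarg)$. Call its
target $\pi_y$; its normalising constant is $Z_y$.

We may place the reference at uniformly random particle indices, without
changing the law of $(X,X_0,\cloud,X')$. The extended target of \cite{adh}
then says the following. Given $X_0$, the particles and ancestors have the law
of an ordinary particle filter, reweighted by its estimate of $Z_y$. Given all
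of these, the reference is distributed as a path picked by ancestor tracing.

The reweighting does not involve the ancestors. Given the particles, the
ancestors are therefore independent, and that of $X_{k+1}^{(i)}$ equals $j$
with probability proportional to
$G_k(X_k^{(j)})M_{k+1}(X_k^{(j)},X_{k+1}^{(i)})$, when densities exist. Hence,
given $X_0$ and the particles alone, the reference is distributed as a path
picked by backward sampling.

Let $\mathcal S$ consist of $X_0$ and all particles, together with the
ancestors in the case of ancestor tracing. We have shown that $X$ and $X'$ are
conditionally independent and identically distributed given $\mathcal S$. So
the chain is reversible and $\gamma(f;Q,N)=V(f\mid\mathcal S)$. This proves
everything except (ii), and shows that it suffices to prove (ii) for ancestor
tracing.

By \cite[Corollary 12]{alv}, the CPF transition given $X_0=y$ is bounded below
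by $\epsilon_y\pi_y$, where
\[
  \epsilon_y=\frac{(1-1/N)^T}{1+[1-(1-2/N)^T](\bar G/Z_y-1)}
  \ge1-\frac{3T\bar G}{NZ_y}.
\]
Thus $\cov(f(X),f(X')\mid X_0=y)\le\|f\|_\infty^2\min\{1,3T\bar G/(NZ_y)\}$.
Integrating over $B$ and its complement gives (ii), by the law of total
covariance.
\end{proof}

\begin{lemma}
\label{lem:q}
The transition $Q_\zeta$ is equivariant and $M_1$-reversible. If $X_0$ is
drawn from $X_1$ by Algorithm \ref{alg:q}, then $V(f\mid X_0)\le V(f\mid Y)$.
\end{lemma}

\begin{proof}
Equivariance is immediate, and the inequality is (V1). If $x$ is distributed
according to $M_1$, then $H$ is distributed according to $m$. For measurable
$F\ge0$, the substitution $h=y\zeta$ gives
\[
  \int m(\ud h)\,\E F(h\Gamma_0,h\zeta^{-1}\zeta'\Gamma_0)
  =\int m(\ud y)\,\E\big[\Delta(\zeta)F(y\zeta\Gamma_0,y\zeta'\Gamma_0)\big].
\]
After reweighting by $\Delta(\zeta)$, the variables $\zeta$ and $\zeta'$ are
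independent and identically distributed. The right side is therefore unchanged
if the arguments of $F$ are swapped.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:amenable}]
Suppose that $\Gamma$ is amenable. By truncation, we may take the $\mu_j$ to
have compact support. Let $Q_j=Q_\zeta$ with $\zeta^{-1}\sim\mu_j$. The law of
$(X,Y)$ is within distance $\E\|H\mu_j-\mu_j\|_{\mathrm{tv}}\to0$ of
$\pi\otimes\mu_j$. By (V2) and Lemma \ref{lem:q}, $V(f\mid X_0)\to0$ for
bounded $f$. Choose compact $B_j$ with $\Pr(X_0\notin B_j)\le1/j$, and
$N_j\ge jM_1(B_j)$. Lemma \ref{lem:cpf}(ii) gives $\gamma(f;Q_j,N_j)\to0$ for
bounded $f$, and the seminorm property extends this to $L^2(\pi)$.

Conversely, assume (i). Let $f$ be a bounded function on $\X$ with
$\pi_1(f)=0$. The signed measure $(f\pi_1)Q_j$ has density
$\E[f(X_1)\mid X_0]$ with respect to the law of $X_0$. By Lemma
\ref{lem:cpf}(i), its total variation is at most
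$\gamma(f;Q_j,N_j)^{1/2}\to0$. Such $f$ are dense among the centred functions
in $L^1(\pi_1)$, and $\pi_1$ is equivalent to $M_1$. Consequently,
$\|\nu Q_j-\pi_1Q_j\|_{\mathrm{tv}}\to0$ for every probability $\nu\ll M_1$.
Taking $\nu=g\pi_1$ and using equivariance, we get
$\|g(\pi_1Q_j)-\pi_1Q_j\|_{\mathrm{tv}}\to0$. The measures $\pi_1Q_j$ are
absolutely continuous. Lifting them uniformly along the cosets gives the
required $\mu_j$ on $\Gamma$.
\end{proof}

\section{Proofs of Theorem \ref{thm:floor} and Proposition \ref{prop:exp}}

We identify $x\in\X$ with its Cholesky factor $t=ue^a$ when convenient. Then
$S$ acts by left multiplication, and $a$ and $\beta$ are homomorphisms.
Conjugation by $e^a$ multiplies $u_{ij}$ by $e^{a_i-a_j}$. It follows that
$\ud u\,\ud a$ is right invariant, that $M_1$ is the left Haar measure
$e^{-\beta(a)}\ud u\,\ud a$ up to a constant, and that the modular function of
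$S$ is $e^{-\beta}$.

Let $U$ be unit lower triangular, with independent uniform entries on
$[-\frac12,\frac12]$ below the diagonal. Let $A$ be an independent random
vector with a compactly supported density, such that $A_i-A_{i+1}\ge\theta$
for some $\theta>0$ and all $i<p$. For $L>0$, define
\begin{equation}
  \label{eq:zeta}
  \zeta_L=Ue^{LA}.
\end{equation}

\begin{lemma}
\label{lem:folner}
Let $t=ue^a$ with $\max_{i,j}|u_{ij}|\le e^{\theta L/2}$. Then
$\zeta_Lt=\tilde Ue^{LA+a}$, where $\tilde U$ lies in a compact set of unit
lower triangular matrices that depends only on $p$. The law of $\zeta_Lt$ is
within total variation distance $C_pe^{-\theta L/2}$ of that of $Ue^{LA+a}$.
In particular, for each fixed $t$, the distance between the laws of $\zeta_Lt$
and $\zeta_L$ tends to zero as $L\to\infty$.
\end{lemma}

\begin{proof}
We have $\tilde U=U\tilde u$ with $\tilde u=e^{LA}ue^{-LA}$, whose entries
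below the diagonal are at most $e^{-\theta L/2}$ in modulus. Right
multiplication by $\tilde u$ preserves volume, and moves each coordinate of
$U$ by at most $pe^{-\theta L/2}$. Given $A$, the matrix $\tilde U$ is thus
uniform on a set of unit volume inside the correspondingly enlarged cube. This
proves the first two claims. The last follows from the continuity of
translations in $L^1(\R^p)$, applied to $A+a/L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:floor}]
\emph{Lower bound.} We show that $K$ can be simulated from $X_0$. This is the
mean value property of the boundary measures in \cite{furstenberg}. Given
$X_1=x$, equivariance lets us write $X_0=x^{1/2}Dx^{1/2}$, where
$D\sim Q(I,\uarg)$ is orthogonally invariant. Let $O'$ be a fresh uniform
orthogonal matrix. The matrices $X_0^{1/2}$ and $x^{1/2}D^{1/2}$ differ by an
orthogonal right factor, so $X_0^{1/2}O'$ has the law of $x^{1/2}J$, where
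$J=D^{1/2}O'$. The law of $J$ is invariant under orthogonal left factors, so
$K(J)$ is uniform. Since $K(x^{1/2}J)=K(x^{1/2}K(J))$, the pair
$(X,K(X_0^{1/2}O'))$ has the law of $(X,K)$. By (V1) and Lemma
\ref{lem:cpf}(i),
\[
  \gamma(f;Q,N)\ge V(f\mid X_0)\ge V(f\mid K).
\]

\emph{Upper bound.} Use Algorithm \ref{alg:q} with $\Gamma=\mathrm{GL}_p$ and
$\zeta=\zeta_L$. We may write $H=X_1^{1/2}O=Kt$ with $t\in S$, so that
$Y=K(\zeta_Lt^{-1})^{-1}$. By Lemma \ref{lem:folner} and dominated
convergence, the distance between the laws of $(X,Y)$ and
$(X,K\zeta_L^{-1})$ tends to zero. For bounded $f$, Lemma \ref{lem:q}, (V1)
and (V2) now give $V(f\mid X_0)\le V(f\mid K)+o(1)$. We let $L=j$, and choose
$N_j$ and pass to $L^2(\pi)$ as in the proof of Theorem \ref{thm:amenable}.

\emph{Claims (i) and (ii).} The last column of $K$ is distributed as the
direction of an $N(0,X_1)$ vector. Let $\vartheta$ be the polar angle of its
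first two coordinates. We claim that
\[
  \E[e^{2\mathrm{i}\vartheta}\mid X_1=x]=z(x).
\]
Rotating the first two coordinates by $\psi$ multiplies both sides by
$e^{2\mathrm{i}\psi}$. We may therefore assume that the leading $2\times2$
block of $x$ is $\mathrm{diag}(l_1,l_2)$. The left side is then real, and
equals
\[
  \frac1{2\cpi}\int_0^{2\cpi}
  \frac{l_1\cos^2\psi-l_2\sin^2\psi}{l_1\cos^2\psi+l_2\sin^2\psi}\,\ud\psi
  =\frac{\sqrt{l_1}-\sqrt{l_2}}{\sqrt{l_1}+\sqrt{l_2}}=z(x).
\]
Thus $\cov(\re z,\cos2\vartheta)=\var_\pi(\re z)$. The Cauchy--Schwarz
inequality gives
\[
  \rho(\re z;Q,N)\ge\frac{V(\re z\mid K)}{\var_\pi(\re z)}
  \ge\frac{\var_\pi(\re z)}{\var(\cos2\vartheta)},
\]
which proves (i). If $\pi_1$ is orthogonally invariant, then
$\var_\pi(\re z)=\frac12\pi_1(|z|^2)$ and $\var(\cos2\vartheta)=\frac12$,
which proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exp}]
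Let $q(x)=e^{a_2-a_1}=(x_{11}x_{22}-x_{12}^2)^{1/2}/x_{11}$. We use the
rotational average of $\sqrt q$, which is Harish-Chandra's spherical function
for the hyperbolic plane. Suppose that the eigenvalues of the leading block of
$x$ have ratio $e^{2r}$, with $r\ge0$. After a uniformly random rotation of
the first two coordinates,
\[
  q=(\cosh r+\sinh r\cos2\psi)^{-1}
\]
with $\psi$ uniform. Hence $\E q=1$ and $\E q^{-1}=\cosh r$. Since
$|z|=\tanh(r/2)$, Jensen's inequality gives
\[
  1-|z|^2=\frac{2}{1+\cosh r}\le(\cosh r)^{-1/2}\le\E\sqrt q\le1,
\]
and the last inequality is strict if $r>0$. Every orthogonally invariant
probability $\nu$ therefore satisfies $\nu(1-|z|^2)\le\nu(\sqrt q)\le1$. The
measure $M(I,\uarg)$ is orthogonally invariant and has a density, so
\[
  \lambda:=\int M(I,\ud x)\sqrt{q(x)}\in(0,1).
\]

Because $q$ is multiplicative on $S$ and $M$ is equivariant,
$M\sqrt q=\lambda\sqrt q$. Reversibility of $M$ gives $Z=M_1(G_T)<\infty$ and
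$\pi_1=\pi_TM^{T-1}$, where $\pi_T=G_TM_1/Z$. Both $\pi_T$ and $\pi_1$ are
orthogonally invariant. By Theorem \ref{thm:floor}(ii),
\[
  1-\rho(\re z;Q,N)\le\pi_1(\sqrt q)=\lambda^{T-1}\pi_T(\sqrt q)
  \le\lambda^{T-1}.
\]
The claim follows from \eqref{eq:iact}.
\end{proof}

\section{Proof of Theorem \ref{thm:minimax}}

We assume without loss of generality that $\pi(f)=0$. The first lemma combines
Hunt--Stein averaging \cite{bondar-milnes} with a computation in the spirit of
the mass transport principle for non-unimodular groups \cite{blps}.

\begin{lemma}
\label{lem:leak}
For every $M_1$-reversible $Q$ and every $N$, there is a random variable
$W\ge0$, independent of $X\sim\pi$, such that $\E e^W\le N$ and
\[
  \sup_{s\in S}\gamma^s(f^s;Q,N)\ge V\big(f\mid\beta(X_1)+W\big)
  \qquad\text{for all }f\in L^2(\pi).
\]
\end{lemma}

\begin{proof}
Let $\zeta_j$ be as in \eqref{eq:zeta}, independent of $X$, with $A$ uniform
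on a ball. Its density with respect to $M_1$ is $k_j\propto1_{F_j}e^\beta$,
for a compact set $F_j$. Generate the initial particles $\xi^{(1:N)}$ of
Algorithm \ref{alg:ai} from the reference $\xi^{(1)}=\zeta_jX_1$, and set
\[
  R=\log\sum_{i=1}^N1_{F_j}(\xi^{(i)})e^{\beta(\xi^{(i)})},\qquad
  W_j=R-\beta(\xi^{(1)}),
\]
with $R=0$ if the sum vanishes. Given $\zeta_j=s$, these are the initial
particles of the stationary algorithm for $\pi^s$, and
$R-\beta(s)=\beta(X_1)+W_j$ is a symmetric function of them. For bounded
continuous $g$, Lemma \ref{lem:cpf}(i) and \eqref{eq:var}, averaged over $s$,
give
\begin{equation}
  \label{eq:avg}
  \sup_s\gamma^s(f^s;Q,N)\ge
  \E\big[2f(X)g(\beta(X_1)+W_j)-g(\beta(X_1)+W_j)^2\big].
\end{equation}

By Lemma \ref{lem:folner}, the distance between the laws of $(X,\zeta_jX_1)$
and $(X,\zeta_j)$ tends to zero. The variable $W_j$ is generated from
$\xi^{(1)}$ alone, and $f\in L^2(\pi)$. The right side of \eqref{eq:avg}
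therefore changes by $o(1)$ if we take $\xi^{(1)}=\zeta_j$ instead. After this
change, $W_j$ is independent of $X$, and $W_j\ge0$ because
$\xi^{(1)}\in F_j$. Since $M_1Q^2=M_1$, we also have
\[
  \E e^{W_j}=\sum_{i=1}^N\E\frac{k_j(\xi^{(i)})}{k_j(\xi^{(1)})}
  =1+(N-1)\int_{F_j}M_1(\ud x)\,Q^2k_j(x)\le N .
\]
A subsequence of $(W_j)$ thus converges in law to some $W\ge0$ with
$\E e^W\le N$. We pass to the limit in \eqref{eq:avg} along it, and take the
supremum over $g$. Bounded continuous functions are dense in $L^2$ of any law
on $\R$, so \eqref{eq:var} completes the proof.
\end{proof}

\begin{lemma}
\label{lem:fisher}
Let $\varphi\ge0$ be a smooth, compactly supported function on $\R^p$ with
$\int\varphi^2=1$. Let $A$ have density $\varphi^2$, independently of $X$.
Under the conditions of Theorem \ref{thm:minimax},
\[
  \lim_{L\to\infty}L^2\,V\big(f\mid LA-a(X_1)\big)
  =4\int(b\cdot\nabla\varphi)^2 .
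\]
\end{lemma}

\begin{proof}
Write $f=f(X)$, $a=a(X_1)$ and $\Phi=\varphi(v+a/L)$. The conditional density
of $A-a/L$ at $v$ is $\Phi^2$. With $0/0=0$, it follows that
\[
  V(f\mid LA-a)=\int J_L(v)\,\ud v,\qquad
  J_L(v)=\frac{(\E[f\Phi^2])^2}{\E[\Phi^2]}\le\E[f^2\Phi^2].
\]
Points $v$ at distance more than one from $\supp\varphi$ contribute at most
$\E[f^21(|a|>L)]=o(L^{-2})$. On the remaining bounded set we use bounded
convergence. With tildes marking an independent copy,
\[
  |\E[f\Phi^2]|=\tfrac12\big|\E[(f-\tilde f)(\Phi-\tilde\Phi)
  (\Phi+\tilde\Phi)]\big|
  \le L^{-1}\|\nabla\varphi\|_\infty
  \big\|(f-\tilde f)|a-\tilde a|\big\|_2\|\Phi\|_2 ,
\]
so $L^2J_L$ is uniformly bounded. If $\varphi(v)>0$, then
$L\E[f\Phi^2]\to2\varphi(v)\,b\cdot\nabla\varphi(v)$ and
$\E[\Phi^2]\to\varphi(v)^2$. If $\varphi(v)=0$, then $\nabla\varphi(v)=0$, and
$L^2\E[f^2\Phi^2]\to0$ by dominated convergence. In both cases,
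$L^2J_L(v)\to4(b\cdot\nabla\varphi(v))^2$.
\end{proof}

Define the open convex set
$\mathcal D=\{a\in\R^p:a_1>\dots>a_p,\ \beta(a)>-1\}$.

\begin{lemma}
\label{lem:upper}
In the setting of Lemma \ref{lem:fisher}, suppose that
$\supp\varphi\subset\mathcal D$. Let $Q_N$ be the transition of Algorithm
\ref{alg:q} with $\Gamma=S$, trivial $\Gamma_0$, $\zeta=\zeta_L$ and
$L=\log N$. Then
\[
  \limsup_{N\to\infty}L^2\sup_{s\in S}\gamma^s(f^s;Q_N,N)
  \le4\int(b\cdot\nabla\varphi)^2 .
\]
\end{lemma}

\begin{proof}
By $S$-equivariance, it suffices to consider $s=I$. Choose $\theta>0$ such
that $a_i-a_{i+1}\ge\theta$ and $-\beta(a)\le1-\theta$ on $\supp\varphi$. Let
$\mathcal E$ be the event that the operator norm of $\log X_1$ is at most
$\theta L/2$. The moment condition gives $\Pr(\mathcal E^c)=o(L^{-4})$.

Let $t$ be the Cholesky factor of $X_1$, and write $t^{-1}=ue^{-a}$ with
$a=a(X_1)$. On $\mathcal E$, we have $|a_i|\le\theta L/4$ and
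$\|u\|\le\|t^{-1}\|\,\|e^a\|\le e^{\theta L/2}$. Lemma \ref{lem:folner}
therefore applies to $Y^{-1}=\zeta_Lt^{-1}$. It shows that the law of
$(X,Y^{-1})$ is within distance $o(L^{-4})$ of that of $(X,Ue^{LA-a})$. For
$f_L=f1(|f|\le L)$, Lemma \ref{lem:q}, (V1) and (V2) give
\begin{equation}
  \label{eq:ideal}
  V(f_L\mid X_0)\le V(f_L\mid LA-a)+o(L^{-2}).
\end{equation}

We next find a set of small measure which contains $X_0$ on $\mathcal E$.
Write $\zeta'=U'e^{LA'}$, where $(U',A')$ has the same support as $(U,A)$.
Write also $LA-a=j+v$, with $j\in\mathbb Z^p$ and $v\in[0,1)^p$. On
$\mathcal E$,
\[
  X_0=Y\zeta'=e^{-j}\,\big(e^{-v}\tilde U^{-1}U'e^{v}\big)\,e^{LA'-v}.
\]
The bracketed matrix lies in a fixed compact set $\mathcal U$ of unit lower
triangular matrices, and $j$ takes $O(L^p)$ values. So $X_0$ lies in a union
$B$ of $O(L^p)$ left translates of
\[
  \{ue^{v'}:u\in\mathcal U,\ v'\in L\supp\varphi-[0,1]^p\}.
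\]
On this set, $e^{-\beta}=O(N^{1-\theta})$. Hence
$M_1(B)=O(L^{2p}N^{1-\theta})$, and $\Pr(X_0\notin B)=o(L^{-4})$. Lemma
\ref{lem:cpf}(ii) and \eqref{eq:ideal} yield
\[
  \gamma(f_L;Q_N,N)\le V(f_L\mid LA-a)+o(L^{-2}).
\]
Finally, $\|f-f_L\|_2=o(L^{-1})$, because $f\in L^4(\pi)$. Both $\gamma^{1/2}$
and $V^{1/2}$ are seminorms dominated by the $L^2$ norm, so
$\gamma(f;Q_N,N)^{1/2}\le V(f\mid LA-a)^{1/2}+o(L^{-1})$. Lemma
\ref{lem:fisher} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Let $L=\log N$, fix any $M_1$-reversible $Q$, and take $W$ from Lemma
\ref{lem:leak}.

For (i), write $W=\min\{W,L\}+(W-L)_+$. The first term has standard deviation
at most $L/2$, and $\E(W-L)_+^2\le\E e^{W-L}\le1$. So
$\var(W)\le(L+2)^2/4$. Linear prediction gives
\[
  V(\beta\mid\beta+W)\ge\frac{\var_\pi(\beta)^2}{\var_\pi(\beta)+\var(W)}.
\]
Since $\beta^s-\beta$ is constant, (i) follows from Lemma \ref{lem:leak} and
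\eqref{eq:iact}.

For the lower bound in (ii), we approximate the score of the squared cosine
density, which has the least Fisher information on an interval \cite{bickel}.
Fix $\omega\in(0,\cpi)$. Let $g$ be smooth and compactly supported, with
$g(v)=2\omega\tan(\omega(v-\frac12))$ on $[0,1+\epsilon]$ for some
$\epsilon>0$. Then $2g'-g^2=4\omega^2$ on that interval. The variable
$\bar W=W/L$ satisfies $\Pr(\bar W>1+\epsilon)\le N^{-\epsilon}$, by Markov's
inequality.

Put $\kappa=\cov_\pi(f,\beta)=\beta(b)$, and use the test function
$(\kappa/L)g(\uarg/L)$ in \eqref{eq:var}. Since $\E[fg(\bar W)]=0$, Taylor's
formula gives
\begin{align*}
  L^2V(f\mid\beta+W)
  &\ge2\kappa L\,\E\big[f\{g(\bar W+\beta/L)-g(\bar W)\}\big]
    -\kappa^2\E\big[g(\bar W+\beta/L)^2\big]\\
  &=\kappa^2\,\E\big[2g'(\bar W)-g(\bar W)^2\big]+O(L^{-1})
  =4\omega^2\kappa^2+O(L^{-1}).
\end{align*}
The errors are uniform in $W$, and hence in $Q$. Letting $N\to\infty$ and then
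$\omega\uparrow\cpi$ proves the lower bound. The upper bound in (ii) is Lemma
\ref{lem:upper}, with any admissible $\varphi$.

For (iii), we optimise $\varphi$. The case $b=0$ is immediate. Otherwise,
changing the sign of $f$ if necessary, we may assume that
$b_1\ge\dots\ge b_p$. Take any $d>0$ with $d|\kappa|<1$. For
$a^\circ\in\mathcal D$ close enough to zero, the segment $a^\circ+[0,d]b$ lies
in $\mathcal D$, and so does a narrow tube around it. For $w\perp b$, set
\[
  \varphi(a^\circ+vb+w)\propto\varphi_1(v)\varphi_2(w).
\]
Here $\varphi_2\ge0$ is a narrow smooth bump, and $\varphi_1\ge0$ is smooth,
supported in $(0,d)$, and close to $\sin(\cpi v/d)$ in the Sobolev space
$H^1(0,d)$. Then
$4\int(b\cdot\nabla\varphi)^2=4\int(\varphi_1')^2/\int\varphi_1^2$ is
arbitrarily close to $4\cpi^2/d^2$. We conclude by Lemma \ref{lem:upper},
letting $d\uparrow1/|\kappa|\in(0,\infty]$.
\end{proof}

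\section{Proof of Proposition \ref{prop:reweight}}

We use a volume growth argument of the kind in \cite{csc}. On $S$, we have
$u_{21}(tt')=u_{21}(t)+q(t)u_{21}(t')$, where $q=e^{a_2-a_1}$. Choose
$g_0,g_1\in S$ with $q(g_i)=\frac12$ and $u_{21}(g_i)=i$, and let
$B=\{t:|u_{21}(t)|<1\}$. The $2^k$ words $s$ of length $k$ in $g_0$ and $g_1$
have $q(s)=2^{-k}$, and their values $u_{21}(s)$ are distinct multiples of
$2^{1-k}$. The sets $sB$ are therefore disjoint.

Let $\nu$ be the probability whose $M_1$-density is proportional to
$1_B(t)\min\{\ell(t),\ell(g_0t),\ell(g_1t)\}$. Then $\nu$, $g_0\nu$ and
$g_1\nu$ have bounded densities with respect to $\pi_1$. Let $C$ bound the
variances of these three densities under $\pi_1$.

Denote by $\Lambda(\mu)$ the law of $\cloud$ when the reference satisfies
$X_1\sim\mu$. The map $\Lambda$ depends only on $Q$ and $N$. Let $\bar\rho$ be
the double supremum in the statement. If $\mu=f\pi_1^s$, then $\Lambda(\mu)$
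has density $\E[f(X_1)\mid\cloud]$ with respect to $\Lambda(\pi_1^s)$, the
expectation being taken in the shifted model. Lemma \ref{lem:cpf}(i) gives
\[
  \|\Lambda(\mu)-\Lambda(\pi_1^s)\|_{\mathrm{tv}}
  \le\tfrac12\big(\bar\rho\,\var_{\pi^s}(f)\big)^{1/2}.
\]
Applying this to $\mu=s\nu$ and $\mu=sg_i\nu$, we get
$\|\Lambda(s\nu)-\Lambda(sg_i\nu)\|_{\mathrm{tv}}\le\sqrt{C\bar\rho}$ for all
$s\in S$. Every word $s$ of length $k$ therefore satisfies
$\|\Lambda(\nu)-\Lambda(s\nu)\|_{\mathrm{tv}}\le k\sqrt{C\bar\rho}$.

Under $\Lambda(s\nu)$, some particle lies in $sB$ almost surely. Under
$\Lambda(\nu)$, this happens with probability at least $1-k\sqrt{C\bar\rho}$.
The $N$ particles can meet at most $N$ of these disjoint sets, so
\[
  2^k\big(1-k\sqrt{C\bar\rho}\big)\le N .
\]
With $k=\lceil\log_2(2N)\rceil$, we obtain $\bar\rho\ge1/(4Ck^2)$. \qed

\end{document}
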